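\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\slack}{slack}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DEFp}{\ensuremath{\mathrm{DEF}^{+}}}

\begin{document}
\title{Exponential Lower Bounds for Scenario-Based and Path-Based Formulations of Stochastic Network Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Towle and Luedtke gave two reformulations of the maximum-reliability stochastic network interdiction problem. One is a compact deterministic equivalent formulation (DEF) with the same linear programming bound as the standard DEF. The other is based on paths, and its bound is at least as good if every path is convexified. We show that general-purpose cuts can make the compact DEF exponentially stronger than the others. For every fixed ratio $\lambda\in[0,1)$ of interdicted to uninterdicted evasion probabilities, we construct instances with $O(n)$ arcs, unit costs and five destinations on which one round of $8n$ lift-and-project cuts closes the gap of the compact DEF. On these instances the standard DEF, its Benders reformulations and the path-based formulation need branch-and-cut proofs of size $2^{\Omega(n)}$ to establish exact optimality. For some $c_0>0$, they also retain a constant relative gap after $c_0n$ rounds of all split cuts followed by a tree with $2^{c_0n}$ leaves. Both bounds concern globally valid cuts and arbitrary branching on the interdiction variables. Both persist if every valid inequality on up to $1/21$ of the scenarios is supplied for free. Conversely, when all interdictable arcs share one ratio, the compact DEF reproduces any branch-and-cut proof from path inequalities with polynomial overhead.

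\medskip\noindent\textbf{Keywords.} Network interdiction; stochastic integer programming; split cuts; branch-and-cut; lower bounds
\end{abstract}

\section{Introduction}

In the maximum-reliability stochastic network interdiction problem (SNIP) of Pan et al.\ \cite{pcm}, a defender places a limited number of sensors on the arcs of a directed network. An attacker with a random origin and destination then takes the path on which detection is least likely. The defender minimizes the probability that the attacker gets through.

Pan and Morton \cite{pm} model SNIP by a deterministic equivalent formulation (DEF) with one vector of continuous variables per scenario, and apply Benders decomposition to it. SNIP has since served as a test problem for methods that add integrality-based cuts to Benders decomposition \cite{bdgl,cl,fsb}. Towle and Luedtke \cite{tl} propose two alternatives. Their compact DEF lets all scenarios with a common destination share one vector, and they prove that the linear programming (LP) bound is unchanged. Their path-based formulation has one constraint per path, and they prove that convexifying each of these constraints gives a bound at least as good. These results suggest that the compact DEF saves only size, and that better path inequalities are the way to gain strength.

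We show how little any such inequalities can achieve in the worst case. Let the evasion probability of each interdictable arc drop by a fixed factor $\lambda\in[0,1)$ under interdiction, as in the experiments of \cite{tl}. We construct instances with $O(n)$ arcs that have the following properties.
\begin{itemize}
\item One round of $8n$ lift-and-project cuts closes the gap of the compact DEF (Theorem~\ref{thm:compact}).
\item In the standard DEF, a proof of exact optimality by disjunctive cuts and branching has size $2^{\Omega(n)}$. The cuts may have any rank and come from any disjunctions on the interdiction variables (Theorem~\ref{thm:size}).
\item For some $c_0>0$, the standard DEF retains a constant relative gap after $c_0n$ rounds of all split cuts and a tree with $2^{c_0n}$ leaves (Theorem~\ref{thm:gap}).
\end{itemize}
The lower bounds are for globally valid cuts, and their linear dependence on $n$ is best possible. They hold even if the DEF is first given every valid inequality that involves at most $1/21$ of the scenarios. They therefore cover Benders cuts, Lagrangian cuts and the exact convex hull of every path constraint. With a common factor $\lambda$, path inequalities cannot produce a separation in the opposite direction: the compact DEF derives them with polynomial overhead (Theorem~\ref{thm:sim}).

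The closest earlier comparisons are those of Bodur et al.\ \cite{bdgl}, who show that split cuts in the scenario subproblems can be stronger than split cuts in a Benders master problem, and Bodur et al.\ \cite{bdg}, who show that extended formulations can have much stronger split closures. In those results strength is lost by projecting variables out. Here it is lost by \emph{duplicating} variables, and the smaller formulation is the stronger one. Dey et al.\ \cite{dmw} bound the strength of cuts supported on single scenarios, without further cutting or branching. For pure integer programs of polynomial size, interpolation gives lower bounds of the form $2^{n^{\Omega(1)}}$ for split cuts \cite{dash} and for general branching \cite{gp}. Dadush and Tiwari \cite{dt} give an exponential bound for general branching alone on a compact mixed-integer formulation. We know of no earlier superpolynomial separation between the two DEFs.

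Two classical ideas enter our proofs. For the size bound we count intermediate inequalities, in the manner of Haken \cite{haken} and Jerrum and Snir \cite{js}, and use an expander as Ben-Sasson and Wigderson \cite{bw} do for resolution. For the bound on rounds we follow half-integral points through successive closures, as in \cite{cch,corli}.

Section~\ref{sec:existing} states the formulations and the model of branch-and-cut. Section~\ref{sec:instances} builds the instances and solves them in the compact DEF. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:sim} proves the converse.

\section{Problem statement and existing results}\label{sec:existing}

Let $(N,A)$ be a directed network with interdictable arcs $D\subseteq A$. Arc $a$ is crossed undetected with probability $r_a\in(0,1]$, or with probability $q_a$ if it carries a sensor. Throughout, sensors have unit cost and $q_a=\lambda r_a$ for all $a\in D$, where $\lambda\in[0,1)$ and $0^0=1$. With budget $b$, the defender chooses a point of
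\[
X=\Big\{x\in\{0,1\}^D:\sum_{a\in D}x_a\le b\Big\}.
\]
Write $r(P)=\prod_{a\in P}r_a$ and $x(P)=\sum_{a\in P\cap D}x_a$, so that a path $P$ has reliability $r(P)\lambda^{x(P)}$. Each scenario $\omega=(s,t)\in\Omega$ has a weight $p_\omega>0$. The objective is the weighted sum, over the scenarios, of the largest reliability of an $s$--$t$ path. Normalizing the weights to probabilities only scales the objective. The optimal value is denoted by $\OPT$.

\subsection{Deterministic equivalent formulations}

Let $M_j^t$ be the largest reliability of a $j$--$t$ path when $x=0$, or $0$ if there is no such path. For a destination $t$, consider the following constraints on $x$ and $\pi\in\R^N$:
\begin{equation}\label{eq:pot}
\begin{aligned}
\pi_i&\ge r_a\pi_j, && a=(i,j)\in A\setminus D,\\
\pi_i&\ge r_a\pi_j-(r_a-q_a)M_j^tx_a,\qquad && a=(i,j)\in D,\\
\pi_i&\ge q_a\pi_j, && a=(i,j)\in D,\\
\pi_t&=1,\quad 0\le\pi\le1.
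\end{aligned}
\end{equation}
For $x\in X$, the \emph{potential} of a node $v$ for destination $t$ is the largest reliability of a $v$--$t$ path, or $0$ if there is none. The vector of potentials is the least solution of \eqref{eq:pot}. We have added the bounds $0\le\pi\le1$, which change no optimal value.

The \emph{standard DEF} \cite{pm} minimizes $\sum_{\omega=(s,t)}p_\omega\pi^\omega_s$ over $x\in X$, with a vector $\pi^\omega$ satisfying \eqref{eq:pot} for each scenario. The \emph{compact DEF} \cite{tl} minimizes $\sum_{\omega=(s,t)}p_\omega\pi^t_s$, with a vector $\pi^t$ satisfying \eqref{eq:pot} for each destination. The LP values agree, even for each fixed fractional $x$, because a componentwise minimum of solutions of \eqref{eq:pot} is again a solution \cite[Proposition~1]{tl}. This map is not linear, so it need not respect cuts.

\subsection{Benders and path-based decompositions}

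For a path $P$, let $H_P=\{(x,\theta)\in\{0,1\}^D\times\R:\theta\ge r(P)\lambda^{x(P)}\}$. The path-based formulation \cite{tl} requires $(x,\theta^\omega)\in H_P$ for every scenario $\omega=(s,t)$ and every $s$--$t$ path $P$. It is solved by generating inequalities valid for $H_P$, such as those of Ahmed and Atamt\"urk \cite{aa}. We prove our lower bounds for a much stronger formulation.

\begin{definition}
\DEFp{} is the standard DEF together with every linear inequality that is valid for its mixed-integer feasible set and involves the vectors $\pi^\omega$ of at most $|\Omega|/21$ scenarios.
\end{definition}

With $\theta^\omega=\pi^\omega_s$, every path inequality, Benders cut and single-scenario Lagrangian cut belongs to \DEFp{} once $|\Omega|\ge21$. The Benders reformulation of the compact DEF has one variable $\theta^t$ per destination. With $\theta^t=\sum_{\omega=(s,t)}p_\omega\pi^\omega_s$, its cuts are implied by the LP relaxation of the standard DEF, again by taking componentwise minima. Our lower bounds for \DEFp{} thus apply to all of these master problems.

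\subsection{Branch-and-cut certificates}

A \emph{split cut} for a relaxation $Q$ is an inequality valid for both $Q\cap\{\mu^\top x\le\mu_0\}$ and $Q\cap\{\mu^\top x\ge\mu_0+1\}$, where $(\mu,\mu_0)$ is integral. It is a \emph{lift-and-project cut} if the disjunction is $x_a\le0$ or $x_a\ge1$. The \emph{split closure} of $Q$ is obtained by adding all split cuts.

To count cuts and nodes, we use a more permissive rule. Replace each destination coordinate by $1$, and write inequalities as $c^\top\pi\ge\varphi(x)$ with $\varphi$ affine. The linear inequalities of a formulation are its \emph{initial} inequalities.

\begin{definition}\label{def:cert}
A \emph{certificate} is a sequence of inequalities, called steps. Each step $c^\top\pi\ge\varphi(x)$ comes with \emph{terms} $c^\top\pi\ge\varphi_1(x),\dots,c^\top\pi\ge\varphi_\tau(x)$. Each term is a nonnegative combination of initial inequalities and earlier steps, and
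\[
\varphi(x)\le\max\{\varphi_1(x),\dots,\varphi_\tau(x)\}\qquad\text{for all }x\in X.
\]
The certificate \emph{proves the bound} $B$ if its last step states that the objective is at least $B$. Its \emph{size} is the total number of terms.
\end{definition}

By induction, all terms and steps are valid for the mixed-integer feasible set. Suppose that $\tau$ polyhedra cover $X$, and that a cut holds on the current relaxation whenever $x$ lies in one of them. LP duality gives a term for each polyhedron that meets $X$, so the cut is a step with at most $\tau$ terms. In particular, a split cut costs at most two terms, and a branch-and-bound tree costs at most one term per leaf.

A cut that is local to a node at which some variables are fixed is also covered. Subtract from its right-hand side a large multiple of the number of these variables that differ from their fixed values, which is an affine function of $x$. The model excludes local cuts below general disjunctions, branching on $\pi$, and reductions that discard feasible solutions by optimality arguments. Some exclusion of the last kind is necessary, since merging the copies $\pi^\omega$ is such a reduction.

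\section{Instances that the compact formulation solves in one round}\label{sec:instances}

Let $n$ be even. Marcus et al.\ \cite{mss} show that there is a $4$-regular bipartite multigraph $G=(V,E)$ on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt3$. Let $\delta(L)$ be the set of edges with exactly one end in $L\subseteq V$. The standard spectral bound on cuts gives
\begin{equation}\label{eq:expand}
|\delta(L)|\ge(4-2\sqrt3)\frac{|L|(n-|L|)}{n}\ge\frac{|L|(n-|L|)}{2n}.
\end{equation}
Partition $E$ into four perfect matchings, with colors $1,\dots,4$. We speak of vertices and edges in $G$, and of nodes and arcs in the network. Set
\[
\Delta=\frac{1-\lambda}{13},\qquad \alpha_\nu=1-\nu\Delta\quad(\nu=1,\dots,12),\qquad W=\frac{2}{1-\lambda}.
\]
Note that $\alpha_{12}=\lambda+\Delta$. The destinations are $t,t_1,t_2,t_3,t_4$.

The network consists of \emph{switches} in four layers. A switch in layer $g$ has inputs $i,j$, a high output $k$, a low output $l$, and two private nodes $m,m'$. Its arcs are
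\[
a=(i,m),\quad a'=(j,m'),\quad (m,k),\quad (m',k),\quad (i,l),\quad (j,l),\quad (m,j),\quad (m',t_g).
\]
Only $a$ and $a'$ are interdictable. Arc $(m',t_g)$ has $r=1/2$, and the others have $r=1$. A \emph{terminal of value} $\alpha$ is a node whose only outgoing arc leads to $t$ and has $r=\alpha$. The switches are joined by identifying outputs with inputs, as follows.
\begin{itemize}
\item Each vertex $u\in V$ owns two switches in layer $1$ and two in layer $2$. The high outputs of the layer-$1$ switches are the inputs of one layer-$2$ switch, whose high and low outputs are called ports $1$ and $2$ of $u$. Their low outputs are the inputs of the other, whose high and low outputs are ports $3$ and $4$.
\item Each edge $e\in E$, of color $\chi$, owns one switch in layer $3$ and one in layer $4$. The inputs of the layer-$3$ switch are the ports $\chi$ of the two ends of $e$, in either order. Its low output is a terminal of value $\alpha_{3\chi}$, and its high output is input $i$ of the layer-$4$ switch. Input $j$ of that switch is a new node. Its high and low outputs are terminals of values $\alpha_{3\chi-2}$ and $\alpha_{3\chi-1}$.
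\end{itemize}
Each of the four layer-$1$ inputs $s$ of a vertex $u$ gives a \emph{main} scenario $(s,t)$ \emph{at} $u$, of weight $1$. All other scenarios are \emph{auxiliary}. They are $(j,t)$, of weight $1$, for each layer-$4$ switch, and $(i,t_g)$, of weight $W$, for each switch in each layer $g$. The budget is $b=8n$. The network is acyclic and has $8n$ switches, $O(n)$ arcs and $14n$ scenarios.

\begin{theorem}\label{thm:compact}
For these instances, $\OPT=n\big(3+3\lambda+\frac{8\lambda}{1-\lambda}\big)$. There are $8n$ lift-and-project cuts for the LP relaxation of the compact DEF that together raise its value to $\OPT$.
\end{theorem}

We first describe the solutions that attain this value. Call $x$ \emph{balanced} if $x_a+x_{a'}=1$ at every switch and $x$ is binary, and call $x_{a'}$ the \emph{bit} of the switch. The $2^{8n}$ balanced points lie in $X$. A switch with bit $1$ routes $i\to m\to k$ and $j\to l$. A switch with bit $0$ routes $j\to m'\to k$ and $i\to l$. Following these moves from any input or output leads to a terminal and then to $t$. We call this path its \emph{route}. Let $\pi^*_v(x)$ be the potential of $v$ for destination $t$.

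\begin{lemma}\label{lem:route}
Let $x$ be balanced. For every input or output $v$, $\pi^*_v(x)$ is the value of the terminal on its route. At every switch,
\begin{equation}\label{eq:order}
\pi^*_m=\pi^*_{m'}=\pi^*_k,\qquad \pi^*_k-\pi^*_l\ge\Delta,\qquad \pi^*_l-\lambda\pi^*_k\ge\Delta.
\end{equation}
\end{lemma}
\begin{proof}
We proceed backward through the layers. By construction, every terminal on a possible route from $k$ has a larger value than every terminal on a possible route from $l$. Together with $\alpha_{12}=\lambda+\Delta$, this gives both inequalities. Hence $\pi^*_{m'}=\pi^*_k$ and $\pi^*_j=\max\{\lambda^{x_{a'}}\pi^*_k,\pi^*_l\}\le\pi^*_k$. It follows that $\pi^*_m=\pi^*_k$ and $\pi^*_i=\max\{\lambda^{x_a}\pi^*_k,\pi^*_l\}$. So each input has the potential of the output to which it is routed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
For balanced $x$, the routes match the $6n$ origins with destination $t$ to the $6n$ terminals. The terminal values sum to $\frac n2\sum_\nu\alpha_\nu=n(3+3\lambda)$. The only path for a scenario $(i,t_g)$ is $i,m,j,m',t_g$, and it has reliability $\lambda/2$. Thus every balanced point has the stated value.

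Fix a switch in layer $g$, and write $\pi=\pi^t$ and $\tilde\pi=\pi^{t_g}$. We claim that
\begin{equation}\label{eq:cut}
\pi_i+\pi_j+W\tilde\pi_i\ \ge\ \pi_k+\pi_l+(1-x_a-x_{a'})+\frac{\lambda}{1-\lambda}
\end{equation}
is a lift-and-project cut. Since $M^t_m,M^t_{m'}\le1$ and $M^{t_g}_{m'}=1/2$, the LP relaxation implies
\[
\pi_i\ge\max\{\pi_l,\pi_k-(1-\lambda)x_a\},\quad
\pi_j\ge\max\{\pi_l,\pi_k-(1-\lambda)x_{a'}\},\quad
W\tilde\pi_m\ge\frac1{1-\lambda}-x_{a'}.
\]
If $x_a=0$, then $\pi_i+\pi_j\ge\pi_k+\pi_l$ and $\tilde\pi_i\ge\tilde\pi_m$. If $x_a=1$, then $\pi_i+\pi_j\ge\pi_k+\pi_l-(1-\lambda)x_{a'}$ and $\tilde\pi_i\ge\lambda\tilde\pi_m$. In both cases \eqref{eq:cut} follows.

Now sum \eqref{eq:cut} over the switches. Nodes that are both an output and an input cancel, which leaves the objective on the left. On the right, each terminal contributes at least its value, and $\sum(1-x_a-x_{a'})\ge0$ by the budget constraint. The resulting bound equals the value of the balanced points.
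\end{proof}

\section{Lower bounds for the scenario-based formulations}\label{sec:lower}

The cuts \eqref{eq:cut} telescope because $\pi_k$ is the same variable whichever attacker reaches $k$. In the standard DEF, the relevant copy of $\pi_k$ depends on the bits upstream. We show that no choice of cuts makes up for this. In this section the instances are those of Section~\ref{sec:instances}, so the inequalities of \DEFp{} involve at most $2n/3$ scenarios.

\subsection{A family of optimal solutions}

Let $y$ collect the bits of the switches owned by vertices. Let $z_e$ and $z'_e$ be the bits of the layer-$3$ and layer-$4$ switches of edge $e$. The route of a main scenario is the route of its origin. The four main scenarios at $u$ use the four edges at $u$, one each. When the bits of $u$ are uniformly random, a given one of them uses a given edge with probability $1/4$. By Lemma~\ref{lem:route}, the inputs of the layer-$3$ switch of an edge $e$ of color $\chi$ have potentials
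\begin{equation}\label{eq:ports}
\pi^*_i=\alpha_{3\chi}+\Delta z_e(1+z'_e),\qquad \pi^*_j=\alpha_{3\chi}+\Delta(1-z_e)(1+z'_e).
\end{equation}

For a main scenario $\omega=(s,t)$, call a node \emph{inner} if it is reachable from $s$ and is neither $s$ nor $t$. Let $y_\omega$ be the bit of the switch with input $s$. A route from $s$ with $y_\omega=0$ and a route from $s$ with $y_\omega=1$ share only $s$ and $t$. So for each inner node $v$ we can fix $\bar y(\omega,v)\in\{0,1\}$ such that the route of $\omega$ misses $v$ whenever $y_\omega=\bar y(\omega,v)$.

Let $\len(v)\le18$ be the largest number of nodes on a path starting at $v$, and let $\varepsilon=\Delta/20$. Let $\Xi$ be the set of vectors $\xi$ with one entry $\xi^\omega_v\in[-\varepsilon/4,\varepsilon/4]$ for each main scenario $\omega$ and each of its inner nodes $v$. For balanced $x$ and $\xi\in\Xi$, define $\pi(x,\xi)$ as follows. If $v$ is an inner node of a main scenario $\omega$, set
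\begin{equation}\label{eq:lift}
\pi^\omega_v(x,\xi)=\pi^*_v(x)+\varepsilon\len(v)\,\mathbf 1[v\text{ is off the route of }\omega]+2\xi^\omega_v\,\mathbf 1[y_\omega=\bar y(\omega,v)].
\end{equation}
In every scenario, set the coordinates of nodes that are unreachable from the origin to $1$. Set each remaining coordinate to the potential of its node for the destination of its scenario.

\begin{lemma}\label{lem:family}
Let $x$ be balanced and $\xi\in\Xi$.
\begin{enumerate}
\item[(a)] The point $(x,\pi(x,\xi))$ is optimal for the standard DEF. It remains feasible if the origin coordinates of main scenarios are raised by at most $\Delta$ each.
\item[(b)] For an auxiliary scenario, $\pi^\omega(x,\xi)$ depends on just one bit. For a main scenario at $u$, it depends on $x$ only through the bits of $u$ and of the four edges at $u$.
\item[(c)] For fixed $y$, each coordinate of $\pi(x,0)$ is a sum of functions that each depend on a single pair $(z_e,z'_e)$.
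\end{enumerate}
\end{lemma}
\begin{proof}
(a) The potentials satisfy \eqref{eq:pot}. In a main scenario, \eqref{eq:lift} leaves the route unchanged and raises each inner node $v$ off the route by an amount between $\varepsilon(\len(v)-\frac12)$ and $\varepsilon(\len(v)+\frac12)<\Delta$. As $\pi^*_v\le1-\Delta$ for $v\ne t$, all coordinates stay in $[0,1]$. Hence, in every scenario, the constraints of arcs with an unreachable tail hold.

If the tail of an arc is an inner node off the route, it is raised at least as much as the head, so the constraints of that arc hold. If an arc leaves the route, its constraints have slack at least $\Delta$ at $\pi^*$. For $(i,l)$, $(j,l)$ and $(m,j)$ this is the first inequality in \eqref{eq:order}. For an interdicted arc it follows from the second, since a potential never exceeds the corresponding $M^t$. For $(m',t_g)$ it holds because $\pi^*_{t_g}=0$. So the point is feasible. Its origin coordinates are potentials, so its value is $\OPT$. Finally, every arc entering an origin has an unreachable tail, so an origin coordinate can be raised up to $1$.

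(b) For $(i,t_g)$, the reachable nodes with nonzero potential are $i,m,j,m',t_g$, and their potentials depend only on the bit of that switch. For an auxiliary scenario $(j,t)$, no other switch is reachable. From the origin of a main scenario at $u$, only switches of $u$ and of its edges are reachable.

(c) For fixed $y$, Lemma~\ref{lem:route} shows that each $\pi^*_v$ depends on at most one pair. The route of a main scenario depends only on the pair of the edge that it uses. Auxiliary scenarios are covered by (b).
\end{proof}

\subsection{The size of a certificate of optimality}

\begin{theorem}\label{thm:size}
Every certificate for \DEFp{} that proves the bound $\OPT$ has size $\Omega(2^{n/400}/n^2)$.
\end{theorem}

Enumerating $X$ gives a certificate of size at most $2^{16n}$, so the exponent has the right order. The theorem rests on Lemma~\ref{lem:tight}. The \emph{support} of an inequality is the set of vertices $u$ for which some main scenario at $u$ has a nonzero coefficient on its origin or on one of its inner nodes. The \emph{width} is the size of the support, and it is subadditive under sums. An inequality is \emph{tight at} a balanced point $x$ if it holds with equality at $(x,\pi(x,\xi))$ for all $\xi\in\Xi$.

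\begin{lemma}\label{lem:tight}
A valid inequality with width in $(n/3,2n/3]$ is tight at no more than a fraction $2^{-n/400}$ of the balanced points.
\end{lemma}
\begin{proof}
Let $c^\top\pi\ge\varphi(x)$ have support $U$, and choose all bits uniformly at random. By \eqref{eq:expand}, $|\delta(U)|\ge n/9$. So there is a set $U_0\subseteq U$ of at least $n/36$ vertices $u$, each with an incident edge $e(u)\in\delta(U)$. These edges are distinct. For $u\in U_0$, define an event $B_u$ as follows.
\begin{enumerate}
\item[(i)] If $c^\omega_v\ne0$ for some main scenario $\omega$ at $u$ and some inner node $v$, fix such a pair and let $B_u$ be the event $y_\omega=\bar y(\omega,v)$.
\item[(ii)] Otherwise, fix a main scenario $\omega=(s,t)$ at $u$ with $c^\omega_s\ne0$, and let $B_u$ be the event that $\omega$ uses $e(u)$.
\end{enumerate}
Each $B_u$ has probability at least $1/4$ and depends only on the bits of $u$, so the events are independent.

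Fix $y$. If $B_u$ holds for a vertex of type (i), then changing $\xi^\omega_v$ changes $c^\top\pi(x,\xi)$, and the inequality is not tight for any choice of the edge bits. In any case, Lemma~\ref{lem:family} allows us to write
\[
c^\top\pi(x,0)-\varphi(x)=\sum_{e\in E}\sigma_e(z_e,z'_e)\ge0 .
\]
Equality requires each pair $(z_e,z'_e)$ to minimize its own function $\sigma_e$.

Suppose that $B_u$ holds for a vertex of type (ii), and let $e=e(u)$. By Lemma~\ref{lem:family}(b), only main scenarios at the ends of $e$ can contribute to the coefficient of $z_ez'_e$ in $\sigma_e$. The other end of $e$ is outside $U$. At $u$, no inner node has a nonzero coefficient, and only $\omega$ uses $e$. By \eqref{eq:ports}, the coefficient of $z_ez'_e$ is $\pm\Delta c^\omega_s\ne0$. So $\sigma_e$ is not constant, and at most three of the four pairs minimize it.

For every $y$, the conditional probability of tightness is therefore at most $\prod_{u\in U_0}(1-\frac14\mathbf 1[B_u])$. The expectation of this product is at most $(15/16)^{n/36}\le2^{-n/400}$.
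\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Consider a certificate of size $S$, and let $d=O(n^2)$ be the number of variables plus one. By Carath\'eodory's theorem, each term is a sum of at most $d$ positive multiples of initial inequalities and earlier steps. Fix such a sum, in some order, for each term. Let $\mathcal L$ be the list of all summands and partial sums. Its members are valid, and $|\mathcal L|\le2dS$.

We claim that for each balanced $x$, some member of $\mathcal L$ with width in $(n/3,2n/3]$ is tight at $x$. The last step has width $n$ and is tight at $x$ by Lemma~\ref{lem:family}(a). Take the first step $c^\top\pi\ge\varphi(x)$ that is tight at $x$ and has width greater than $n/3$. One of its terms has a right-hand side of at least $\varphi(x)$ at $x$. This term is valid, so it is tight at $x$. Its summands are valid, so they and their partial sums are tight at $x$ too.

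If a summand has width greater than $n/3$, then by the choice of the step it is a multiple of an initial inequality, and its width is at most $2n/3$. Otherwise, the first partial sum of width greater than $n/3$ has width at most $2n/3$. This proves the claim. Lemma~\ref{lem:tight} now gives $2dS\ge2^{n/400}$.
\end{proof}

\subsection{The gap after linearly many rounds of split cuts}

Theorem~\ref{thm:size} concerns exact optimality. We next allow a positive tolerance and any number of cuts, but limit the number of rounds. Let $Q_0$ be the LP relaxation of \DEFp{}, and let $Q_h$ be the split closure of $Q_{h-1}$.

\begin{theorem}\label{thm:gap}
There are an absolute constant $c_0>0$ and a constant $\eta=\eta(\lambda)>0$ such that the following holds for all sufficiently large even $n$. Let $h\le c_0n$, and let at most $2^{c_0n}$ convex sets cover $X$. Then some point $(x,\pi)\in Q_h$, with $x$ in one of these sets, has objective value at most $(1-\eta)\OPT$.
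\end{theorem}

The leaves of a branch-and-bound tree form such a cover. Since $|D|=16n$ rounds always reach the mixed-integer hull \cite{bcc}, the number of rounds has the right order.

The idea is to lower every main origin coordinate by a small amount. By \eqref{eq:ports}, correlating $z_e$ and $z'_e$ moves expected value from one end of $e$ to the other. Any set of at most $2n/3$ vertices can thus justify its low values by passing the difference to the rest of the expander. Lemmas~\ref{lem:fix}--\ref{lem:closure} show that this remains possible while bits are fixed.

Set $\gamma=\varepsilon/32$ and $\kappa=\gamma\Delta/4$. A \emph{state} consists of
\begin{itemize}
\item a set $K\subseteq E$ of fixed edges, a set of fixed vertices all of whose edges are in $K$, and values for the bits of the fixed edges and vertices;
\item a vector $w\in\R^V$;
\item a vector $\xi$ such that, for each main scenario $\omega$ at $u$, every $|\xi^\omega_v|$ is at most $2\gamma$ times the number of fixed edges at $u$. In particular $\xi\in\Xi$.
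\end{itemize}
The other edges, vertices and bits are \emph{free}. To obtain the \emph{point} of a state, average $(x,\pi(x,\xi))$ uniformly over the free bits. Then, for each $u\in V$, subtract $\kappa w_u$ from the origin coordinate of each main scenario at $u$. With $w(L)=\sum_{u\in L}w_u$, this point has objective value $\OPT-4\kappa w(V)$.

\begin{lemma}\label{lem:fix}
Consider a state.
\begin{enumerate}
\item[(a)] Let $e$ be a free edge with ends $u,u'$, and let $f\in[-1,1]$. The point of the state is a convex combination of the points of four states in which $e$ is also fixed, one for each value of $(z_e,z'_e)$. In all four, $w_u$ and $w_{u'}$ are replaced by $w_u-f$ and $w_{u'}+f$, and the rest of $w$ is unchanged.
\item[(b)] Let $u$ be a free vertex whose edges are all fixed. The point of the state is the average of the points of the $16$ states obtained by fixing $u$ and keeping $w$ and $\xi$.
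\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) is immediate. For (a), exchanging $u$ and $u'$ and negating $f$ if necessary, assume that the port of $u$ is input $j$ in \eqref{eq:ports}. Give $(z_e,z'_e)$ the values $(0,0)$ and $(1,1)$ with probability $\frac14+\gamma f$ each, and the other two values with probability $\frac14-\gamma f$ each. Keep the other free bits uniform and independent.

Each free bit is still uniform. By Lemma~\ref{lem:family}(b), the mean of $(x,\pi(x,\xi))$ changes only in the main scenarios at $u$ and $u'$. Both vertices are free, so each of these scenarios uses $e$ with probability $1/4$. By \eqref{eq:ports}, the mean origin coordinates change by $-\kappa f$ at $u$ and by $\kappa f$ at $u'$. The stated change of $w$ cancels this.

The mean of an inner coordinate $\pi^\omega_v$ of these scenarios changes by at most $2\gamma$, because the coordinate lies in $[0,1]$. Subtract this change from $\xi^\omega_v$. The last indicator in \eqref{eq:lift} has mean $1/2$, so this restores the mean. The new $\xi$ satisfies the bound required of a state.
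\end{proof}

In the \emph{initial state} nothing is fixed, $\xi=0$, and $w_u=1/12$ for all $u$. Every state reached from it by Lemma~\ref{lem:fix} has $w(V)=n/12$, so its point has objective value $\OPT-\kappa n/3$. Call such a state \emph{good} if
\[
\slack(L):=|\delta(L)\setminus K|-w(L)\ge0\qquad\text{whenever }|L|\le2n/3.
\]
By \eqref{eq:expand}, these sets have $|\delta(L)|\ge|L|/6$, so the initial state is good. Fixing an edge lowers any slack by at most $2$. Hence, in every state reached,
\begin{equation}\label{eq:slack}
\slack(L)\ge\frac{|L|}{12}-2|K|\qquad\text{whenever }|L|\le2n/3.
\end{equation}

\begin{lemma}\label{lem:good}
In a good state with $|K|+1\le n/72$, every free edge can be fixed with a value of $f$ for which the four resulting states are good.
\end{lemma}
\begin{proof}
Let the edge have ends $u,u'$. Among sets of size at most $2n/3$, let $L$ have the least slack of those containing $u$ but not $u'$. Let $L'$ have the least slack of those containing $u'$ but not $u$. Fixing the edge changes slacks of the first kind by $f-1$ and of the second kind by $-f-1$, and changes no others. We need $f\in[-1,1]$ with $1-\slack(L)\le f\le\slack(L')-1$. Both slacks are nonnegative, so such an $f$ exists if their sum is at least $2$.

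If $L$ or $L'$ has more than $n/3$ vertices, this follows from \eqref{eq:slack}. Otherwise $|L\cup L'|\le2n/3$. Our free edge joins $L\setminus L'$ to $L'\setminus L$, so counting free edges gives
\[
\slack(L)+\slack(L')\ge\slack(L\cap L')+\slack(L\cup L')+2\ge2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:closure}
The point of a good state with $|K|+4h\le n/72$ lies in $Q_h$.
\end{lemma}
\begin{proof}
First let $h=0$. Take an inequality of \DEFp{}, and let $L$ be the set of vertices whose main scenarios it involves. Then $|L|\le2n/3$, so $w(L')\le|\delta(L')\setminus K|$ for all $L'\subseteq L$. By the max-flow min-cut theorem, there is a flow on the free edges, of at most one unit in either direction on each, whose net outflow at every $u\in L$ is at least $w_u$.

Use Lemma~\ref{lem:fix} to fix all free edges with these flow values, and then all free vertices. Each resulting state has $-4\le w_u\le0$ for $u\in L$. In the variables of the inequality, its point agrees with some $(x,\pi(x,\xi))$ whose main origin coordinates have been raised by at most $4\kappa\le\Delta$. By Lemma~\ref{lem:family}(a), this point satisfies the inequality. So does the original point, by convexity.

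Now let $h\ge1$, and let $(\bar x,\bar\pi)$ be the point of the state. By induction it lies in $Q_{h-1}$. For any integral $\mu$, we express it as a convex combination of points of $Q_{h-1}$ at which $\mu^\top x$ is an integer. This shows that it satisfies every split cut.

On balanced points, $\mu^\top x$ is an affine function of the bits with integer coefficients. Each free bit has mean $1/2$. If the coefficients of the free bits have an even sum, then $\mu^\top\bar x$ is already an integer. Suppose that the sum is odd. If the two coefficients of some free edge have an odd sum, fix that edge. If not, the four coefficients of some free vertex have an odd sum, and we fix its free edges and then the vertex. In both cases the coefficients of the remaining free bits have an even sum, so $\mu^\top x$ is an integer at all the resulting points. We fixed at most four edges. Lemma~\ref{lem:good} keeps the states good, and their points lie in $Q_{h-1}$ by induction.
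\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let the cover have $\tau$ sets. One of them contains at least $2^{8n}/\tau$ balanced points, and hence their mean $\bar x$. Let $\zeta\in[0,1]^{8n}$ be the mean of their bit vectors. A bit with mean $\zeta_\nu$ has entropy at most $\ln2-\frac12(2\zeta_\nu-1)^2$. Subadditivity of entropy gives $\sum_\nu(2\zeta_\nu-1)^2\le2\ln\tau$, and so
\[
\sum_\nu|2\zeta_\nu-1|\le\rho:=\big\lceil4\sqrt{n\ln\tau}\,\big\rceil .
\]
The intersection of $[-1,1]^{8n}$ with an $\ell_1$ ball of integer radius centered at $0$ has integral vertices. Thus $\zeta$ is a convex combination of vectors in $\{0,\frac12,1\}^{8n}$ with at most $\rho$ integer entries.

Choose $c_0$ so small that $4\rho+4h\le n/72$ for large $n$. Consider one of these half-integral vectors. Starting from the initial state, fix the edges and vertices that own its integer entries, together with the edges at those vertices. At most $4\rho$ edges are fixed. By Lemma~\ref{lem:good}, we obtain a good state for every assignment to the fixed bits. By Lemma~\ref{lem:closure}, the points of these states lie in $Q_h$. Averaging over the assignments that agree with the integer entries gives a point of $Q_h$ whose bits equal the half-integral vector.

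By convexity, $Q_h$ contains a point $(\bar x,\bar\pi)$ of objective value $\OPT-\kappa n/3$. The theorem holds with $\eta=\kappa n/(3\,\OPT)$, which depends only on $\lambda$ by Theorem~\ref{thm:compact}.
\end{proof}

\section{Path inequalities in the compact formulation}\label{sec:sim}

We finally show that the separation cannot be reversed. Here the network and the scenarios are arbitrary.

\begin{theorem}\label{thm:sim}
Let $q_a=\lambda r_a$ for all $a\in D$. Consider the standard DEF with all inequalities in $(x,\pi^\omega_s)$ that are valid for some $H_P$, where $\omega=(s,t)$ and $P$ is an $s$--$t$ path. If it has a certificate of size $S$, then the compact DEF has a certificate of the same bound of size at most $(1+2d|N|^2)S$. Here $d$ is the number of variables of the standard DEF plus one. The added steps are lift-and-project cuts or nonnegative combinations of earlier inequalities.
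\end{theorem}
\begin{proof}
For an integer $\nu\ge0$, let $\psi_\nu(y)=\lambda^\nu\big(1-(1-\lambda)(y-\nu)\big)$ be the secant of the convex sequence $\lambda^y$ through $y=\nu$ and $y=\nu+1$. Each polytope $\{x\in[0,1]^D:\nu\le x(P)\le\nu+1\}$ is integral. This yields the standard description of $\conv(H_P)$ by $0\le x\le1$ and the secant inequalities
\[
\theta\ge r(P)\psi_\nu(x(P)),\qquad\nu=0,\dots,|P|.
\]
By Carath\'eodory's theorem, we may assume that each term uses at most $d$ secant inequalities and no other path inequality. Substitute $\pi^t$ for $\pi^\omega$ in each scenario $\omega=(s,t)$. The constraints and objective of the standard DEF become those of the compact DEF, and steps remain steps. It suffices to derive each secant inequality with $2|N|^2$ terms.

Let $P_v$ be the part of $P$ from $v$ to $t$. Working backward along $P$, we derive
\begin{equation}\label{eq:suffix}
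\pi^t_v\ge r(P_v)\psi_\nu(x(P_v)),\qquad\nu=0,\dots,|P|.
\end{equation}
At $v=t$ this is the true statement $1\ge\psi_\nu(0)$. Let $a=(v,v')\in P$ and $y=x(P_{v'})\ge0$. If $a\notin D$, or on the side $x_a=0$ of the disjunction, combine $\pi^t_v\ge r_a\pi^t_{v'}$ with \eqref{eq:suffix} for $v'$ and $\nu$. On the side $x_a=1$, combine $\pi^t_v\ge\lambda r_a\pi^t_{v'}$ with \eqref{eq:suffix} for $v'$ and $\max\{\nu-1,0\}$. This suffices because $\lambda\psi_{\nu-1}(y)=\psi_\nu(y+1)$ for $\nu\ge1$, and $\lambda\psi_0(y)\ge\psi_0(y+1)$. There are at most $|N|^2$ steps, each with at most two terms.
\end{proof}

\section{Conclusion}

Grouping scenarios by destination leaves the LP bound of SNIP unchanged, yet it can reduce the size of a branch-and-cut certificate from exponential to linear, and the number of rounds of split cuts from linear to one. No family of path inequalities or single-scenario cuts removes this difference. With a common ratio $\lambda$, path inequalities in turn save at most a polynomial factor in certificate size over the compact DEF. These are worst-case statements with small, unoptimized constants, and they do not conflict with the good performance of the path-based algorithm in \cite{tl}. We leave open whether a constant gap survives every certificate of subexponential size when the number of rounds is unlimited, and whether the lower bounds extend to cuts derived with an objective cutoff.

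\end{document}
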